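# When Does a Decoder Schrödinger–Bass Barycenter Have a Density?

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoder Schrödinger–Bass Bridge (SBB) barycenter was proposed for recovering a latent source from $N$ warped and blurred observations. We ask which observations allow this barycenter to have a density. Our first result identifies an explicit family of affine warps and matching anisotropic Gaussian blurs for which every source is a decoder barycenter of its observations. Our main result is a converse with a sharp threshold. Take equal weights, and either two inputs in any dimension or any number of inputs on the line. If the volatility penalty $\beta$ and the horizon $T$ satisfy $\beta T>N-1$, then a decoder barycenter is supported on a proper real-analytic set unless its inputs are observations of exactly this kind. Only finite second moments are assumed. If $\beta T\le N-1$, the converse fails for every $N\ge2$ and in every dimension. The proof rests on an analogue of Cramér's decomposition theorem in which rate functions are added in place of cumulant generating functions.

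## 1 INTRODUCTION

Barycenters summarize a collection of probability measures by a single measure, and the usual constructions preserve some regularity. For example, a Wasserstein barycenter has a density as soon as one input has a bounded density (Agueh and Carlier, 2011). Nguyen et al. (2026) recently introduced barycenters for the Schrödinger–Bass Bridge, a directed transport cost in which both drift and volatility are controlled. Their *decoder* barycenter is a common source from which the inputs are generated, and they use it to recover an image from copies that have been rescaled, translated and anisotropically blurred. It is designed to be sharper than its inputs. This raises the question of whether it can have a density at all, and if so, for which inputs. The answer determines when a source with a density can be recovered exactly.

**Main Contributions.**

- We define *calibrated* observations, whose blur is an explicit function of their warp, and show that they permit exact recovery of an arbitrary source (Theorem 4.1).
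- Suppose every weight exceeds $1/(1+\beta T)$, and $d=1$ or $N=2$. We prove that a decoder barycenter either lies on a proper analytic set or has calibrated inputs (Theorem 4.3). Compactly supported inputs give the first alternative for all parameters (Theorem 4.2).
- We prove the Cramér theorem for rate functions on which this rigidity rests (Theorem 5.1).
- For equal weights, we show that the threshold $\beta T=N-1$ is sharp, including at the endpoint (Theorem 6.1). It is also the value beyond which one input can make the barycenter arbitrarily wide (Proposition 6.3).

We do not prove the classification when $d\ge2$ and $N\ge3$ simultaneously. In that case we reduce it to the corresponding case of Theorem 5.1.

## 2 RELATED WORK

**Schrödinger–Bass bridges and barycenters.** The pairwise theory is due to Henry-Labordère et al. (2026) and Hasenbichler et al. (2026). We use the static formulation and dual attainment of the latter. Their formula for bridges between Gaussians contains, in another parametrization, the covariance $\Omega(A)$ of Section 4. Nguyen et al. (2026) prove that decoder barycenters exist and that Gaussian inputs admit a Gaussian one. They also derive the first variation under regularity assumptions on the potentials. They do not study supports or exact recovery.

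**Deconvolution and rate–distortion.** With one input and fixed volatility, the decoder problem is maximum-likelihood deconvolution (Rigollet and Weed, 2018), or equivalently a quadratic rate–distortion problem. On the line, the optimal reproduction law is discrete unless the Shannon lower bound is tight (Fix, 1978; Rose, 1994). This is the closest precedent for our dichotomy, and we borrow its use of analyticity. There the exceptional case is immediate, since a single potential must be constant. With several inputs, nonconstant potentials can cancel, and the difficulty is to classify these cancellations. For entropic barycenters, Janati et al. (2020) describe the shrinkage of Gaussian inputs, while Chizat (2023) obtains smooth densities by adding an entropy penalty.

**Decomposition theorems and dual families.** If a positive combination of cumulant generating functions is quadratic, then each of them is quadratic (Cramér, 1936; see Linnik and Ostrovskii, 1977, for general weights). The proof multiplies Laplace transforms and observes that their zeros cannot cancel. At finite $\beta$ we must add Legendre transforms, whose gradients are inverse functions, and this argument is unavailable. Free convolution also adds inverse functions, and there Cramér's theorem fails (Bercovici and Voiculescu, 1995). Harremoës (2018) and Letac (2021) study cumulant generating functions whose Legendre transforms are again of that type. Our counterexample uses the self-duality of the gamma family described in both papers.

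## 3 THE SCHRÖDINGER–BASS BRIDGE AND ITS POTENTIALS

For $\beta,\varepsilon,T>0$ and $\rho,\mu\in\mathcal P_2(\mathbb R^d)$, let

$$\mathsf{SBB}(\rho,\mu)=\inf\ \mathbb E\int_0^T\Big[\tfrac12|\alpha_t|^2+\tfrac\beta2\|\sigma_t-\sqrt\varepsilon I\|_F^2\Big]dt,$$

where $dX_t=\alpha_tdt+\sigma_tdW_t$, $X_0\sim\rho$ and $X_T\sim\mu$. Fix $N\ge2$ inputs $\mu_i\in\mathcal P_2(\mathbb R^d)$ and weights $\lambda_i>0$ summing to one. A *decoder barycenter* is a minimizer over $\mathcal P_2(\mathbb R^d)$ of

$$\mathcal B_{\rm dec}(\rho)=\sum_i\lambda_i\,\mathsf{SBB}(\rho,\mu_i).$$

Put $\theta=\beta T$ and $\tau=\varepsilon T$. Rescaling time by $T$ and space by $\sqrt\tau$ turns the cost into $\varepsilon$ times the cost with $(\beta,\varepsilon,T)=(\theta,1,1)$. Potentials and proofs are written in these units.

Write $\gamma_x=\mathcal N(x,I)$, $\bar\eta$ for the mean of $\eta$, and $H$ for relative entropy. The static cost is

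$$\mathsf C(x,\eta)=\min_{\kappa\in\mathcal P_2,\ \bar\kappa=\bar\eta}\Big\{H(\kappa|\gamma_x)+\tfrac\theta2W_2^2(\kappa,\eta)\Big\}=\tfrac12|x-\bar\eta|^2+\mathsf C(\bar\eta,\eta).\tag{1}$$

For a convex $u:\mathbb R^d\to\mathbb R$, set $\varphi=\theta(u-\frac12|\cdot|^2)$ and $h(y)=\int e^\varphi d\gamma_y$. We call $u$ a *potential* if $h$ is finite somewhere. It determines the dual functions

$$\psi(z)=\inf_y\{\varphi(y)+\tfrac\theta2|z-y|^2\},\qquad v(x)=\min_y\{\log h(y)+\tfrac\theta2|x-y|^2\}.$$

With $\Phi=\frac12|\cdot|^2+\theta^{-1}\log h$, the last minimum is attained at $Y(x)=\nabla\Phi^*(x)$; see Lemma A.1. Finally, put

$$\kappa_y=\frac{e^\varphi\gamma_y}{h(y)},\qquad \pi_x=(\nabla u)_\#\kappa_{Y(x)},\qquad M(x)=x+\nabla v(x)=(1+\theta)x-\theta Y(x).$$

**Theorem 3.1** (Hasenbichler et al., 2026, Theorem 3.1 and Proposition 2.4). *The minimum in (1) is attained, and $\mathsf C(x,\cdot)$ is convex. For $\rho,\mu\in\mathcal P_2(\mathbb R^d)$,*

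$$\mathsf{SBB}(\rho,\mu)=\min\Big\{\int\mathsf C(x,\eta_x)\rho(dx):\ \int\eta_x\,\rho(dx)=\mu\Big\}.$$

*There is a potential, called optimal for $(\rho,\mu)$, such that $(\pi_x)$ attains this minimum, $\psi\in L^1(\mu)$, and $\mathsf{SBB}(\rho,\mu)=\int\psi\,d\mu-\int v\,d\rho$.*

Potentials $u_1,\dots,u_N$ are *balanced* if

$$\sum_i\lambda_iY_i(x)=x\quad\text{for all }x\in\mathbb R^d.\tag{2}$$

Equivalently, $\sum_i\lambda_iM_i=\mathrm{id}$, or $\sum_i\lambda_iv_i$ is constant. This says that the decoder particle velocity of Nguyen et al. (2026) vanishes on the whole space.

## 4 EXACT RECOVERY AND RIGIDITY

For a symmetric matrix $0\preceq A\prec(1+\theta)I$, define

$$\boxed{\ \Omega(A)=\tau\theta^2A^2\big((1+\theta)I-A\big)^{-1}\big(I+(\theta-1)A\big)^{-1}.\ }$$

We say that the inputs are *calibrated observations of $\rho$* if, for some such matrices $A_i$ and some vectors $b_i$,

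$$\mu_i=(x\mapsto A_ix+b_i)_\#\rho*\mathcal N(0,\Omega(A_i)),\qquad\sum_i\lambda_iA_i=I,\qquad\sum_i\lambda_ib_i=0.$$

Since $\Omega(I)=\tau I$, ordinary deconvolution is the case without warping.

**Theorem 4.1 (Exact recovery).** *Let $\rho\in\mathcal P_2(\mathbb R^d)$ be arbitrary. If the inputs are calibrated observations of $\rho$, then $\rho$ is a decoder barycenter. It is the only one if some $A_i$ is invertible.*

Call a measure *thin* if its support lies in the zero set of a nonzero real-analytic function on $\mathbb R^d$. Such a support has Hausdorff dimension at most $d-1$. On the line, a thin measure is a locally finite sum of atoms.

**Theorem 4.2 (Analytic alternative).** *Let $\rho$ be a decoder barycenter, with $N$ and $d$ arbitrary.*

1. *If all inputs are compactly supported, then $\rho$ is thin and compactly supported.*
2. *If $\lambda_i(1+\theta)>1$ for all $i$, then the optimal potentials for $(\rho,\mu_i)$ have $h_i<\infty$ everywhere. Either they are balanced or $\rho$ is thin.*

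For a single bridge with a heavy-tailed target, $h$ need not be finite everywhere. In part 2, finiteness comes from the minimality of $\rho$. Our main result identifies the balanced case.

**Theorem 4.3 (Rigidity).** *Suppose that $\lambda_i(1+\theta)>1$ for all $i$, and that $d=1$ or $N=2$. Let $\rho\in\mathcal P_2(\mathbb R^d)$ be a measure that is not thin. Then $\rho$ is a decoder barycenter of $\mu_1,\dots,\mu_N\in\mathcal P_2(\mathbb R^d)$ if and only if these are calibrated observations of $\rho$.*

Thus any absolutely continuous component in the barycenter forces every input to be a Gaussian blur of an affine image of it. The proofs are in Appendices B.1, B.2 and B.4.

## 5 A CRAMÉR THEOREM FOR RATE FUNCTIONS

When $\theta>1$, the function $\theta\Phi_i$ is a cumulant generating function up to a constant. Condition (2) then says that an average of large-deviation rate functions is quadratic.

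**Theorem 5.1.** *Let $K_1,\dots,K_N$ be cumulant generating functions of probability measures on $\mathbb R^d$. Assume that they are finite everywhere, that $0\prec D^2K_i\preceq C_0I$ for some $C_0$, and that*

$$\sum_i\lambda_iK_i^*(x)=\tfrac12|x|^2+\mathrm{const}\qquad(x\in\mathbb R^d).$$

*If $d=1$ or $N=2$, then all the measures are Gaussian.*

We show that the Laplace transforms $e^{K_i}$ have no complex zeros. On the line, we apply the minimum modulus principle on a complex curve defined by the identity. For two measures, we tilt them and pass to a limit that has a zero closest to $\mathbb R^d$. This zero forces the other transform to be smaller on a ball than the three-circles theorem allows. The details are in Appendix B.3.

## 6 THE THRESHOLD

**Theorem 6.1 (Failure of rigidity).** *Suppose that $\lambda_1,\lambda_2\le1/(1+\theta)$. In every dimension there are Markov kernels $\pi^1,\dots,\pi^N$ with the following properties. For each $\rho\in\mathcal P_2(\mathbb R^d)$, the measures $\mu_i=\int\pi^i_x\,\rho(dx)$ belong to $\mathcal P_2(\mathbb R^d)$ and have $\rho$ as a decoder barycenter. Moreover, $\int e^{c|z|}\mu_1(dz)=\infty$ for some $c>0$.*

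If $\rho$ is Gaussian or uniform on a cube, its calibrated observations have all exponential moments. The inputs in Theorem 6.1 are therefore not calibrated, which gives the following.

**Corollary 6.2 (Sharp threshold).** *Let $\lambda_i=1/N$, and let $d=1$ or $N=2$. The statement "every decoder barycenter is thin or has calibrated inputs" is true if and only if $\beta T>N-1$.*

The critical weight $1/(1+\theta)$ has a second meaning, valid for all $N$ and $d$. Write $\operatorname{sd}(\mu)^2=\int|z-\bar\mu|^2\mu(dz)$.

**Proposition 6.3 (Breakdown of the spread).** *Let $J\subset\{1,\dots,N\}$ and $w=\sum_{i\in J}\lambda_i$. If $w(1+\theta)<1$, every decoder barycenter satisfies*

$$\operatorname{sd}(\rho)\le\frac{\sum_{i\notin J}\lambda_i\operatorname{sd}(\mu_i)}{1-w(1+\theta)}.$$

*If $w(1+\theta)>1$, every $\rho\in\mathcal P_2(\mathbb R^d)$ is the unique decoder barycenter of some family with $\mu_i=\delta_0$ for $i\notin J$.*

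The proofs are in Appendices B.5 and B.6.

## 7 APPLICATIONS

**Images and point clouds.** Measures on a finite pixel grid and empirical measures are compactly supported. By Theorem 4.2, their exact decoder barycenters are always singular, and on the line they have finitely many atoms. For planar images the support has dimension at most one. This is consistent with the sharpening observed by Nguyen et al. (2026), and it does not prevent the barycenter from being close to the source in $W_2$.

**Interpolation.** The intermediate-state experiments of Nguyen et al. (2026) have $N=2$, weights at least $1/3$, and $\beta T\ge10$. Theorem 4.3 therefore applies to their population versions. A calibrated observation with a density has $A_i\succ0$, so its density is real-analytic. Hence one input with a density that has no real-analytic version makes every decoder barycenter thin.

## 8 CONCLUSION

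The decoder SBB barycenter inverts an explicit family of affine Gaussian observation models. Above a sharp threshold, and for $d=1$ or $N=2$, no other inputs give it a density. Two cases remain open. One is Theorem 5.1 with $d\ge2$ and $N\ge3$, which would extend Theorem 4.3 without other changes. The other concerns unequal weights of which exactly one is at most $1/(1+\beta T)$.

## A PROPERTIES OF SBB POTENTIALS

This appendix collects facts about one potential $u$. Several belong to the known pairwise theory. We prove them in the form needed here, which allows $h$ to take the value $+\infty$. The letters $c,C$ denote constants that may change from line to line.

**Lemma A.1.** *The function $\Phi$ is lower semicontinuous and $\frac\theta{1+\theta}$-strongly convex. Consequently, $Y$ and $M$ are globally defined and Lipschitz, with*

$$0\preceq DY\preceq\tfrac{1+\theta}\theta I,\qquad0\preceq DM\preceq(1+\theta)I.$$

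*If $h<\infty$ everywhere, then $Y=(\nabla\Phi)^{-1}$ is real-analytic.*

*Proof.* Completing the square gives

$$\log h(y)+\frac{\theta|y|^2}{2(1+\theta)}=\mathrm{const}+\log\int\exp\Big(\theta u\big(z+\tfrac y{1+\theta}\big)-\tfrac{1+\theta}2|z|^2\Big)dz.$$

The right side is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. The bounds follow by convex duality. If $h$ is finite, then $e^{|y|^2/2}h(y)$ is an everywhere finite Laplace transform, and the analytic inverse function theorem applies. ∎

**Lemma A.2.** *Suppose $\kappa_y\in\mathcal P_2$, and let $\xi\sim\kappa_y$. Then*

$$\theta\nabla u(\xi)=(1+\theta)\xi-y+R,\qquad\mathbb ER=0,\qquad\mathbb E|R|^2\le(1+\theta)d.$$

*Moreover, $H(\kappa_y|\gamma_y)<\infty$.*

*Proof.* Let $p$ be the density of $\kappa_y$, so that $R=\nabla\log p(\xi)$. In the sense of distributions, $\Delta\log p\ge-(1+\theta)d$. Testing against $\omega^2p$, for a smooth compactly supported $0\le\omega\le1$, gives

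$$\int\omega^2|\nabla\log p|^2p\le(1+\theta)d+2\|\nabla\omega\|_\infty\Big(\int\omega^2|\nabla\log p|^2p\Big)^{1/2}.$$

Let $\omega\uparrow1$ with $\|\nabla\omega\|_\infty\to0$. This proves the bound on $R$, and also $\mathbb ER=-\lim\int p\nabla\omega=0$. Finally, $u$ has an affine minorant and $u(\xi)\le u(0)+\xi\cdot\nabla u(\xi)$. Thus $\varphi(\xi)$ is integrable and the entropy is finite. ∎

**Lemma A.3.** *For all $x$ and $\eta\in\mathcal P_2$, we have $\mathsf C(x,\eta)\ge\int\psi\,d\eta-v(x)$. Equality implies $\kappa_{Y(x)}\in\mathcal P_2$ and $\eta=\pi_x$.*

*Proof.* Let $y=Y(x)$, let $\kappa$ attain (1), and let $(\xi',Z)$ be an optimal coupling of $(\kappa,\eta)$. Put $\xi=\xi'-(x-y)$. The definition of $\psi$ and the Gibbs variational principle give

$$\psi(Z)\le\varphi(\xi)+\tfrac\theta2|Z-\xi|^2,\qquad\mathbb E\varphi(\xi)\le H(\kappa|\gamma_x)+\log h(y).$$

Since $\mathbb E|Z-\xi|^2=W_2^2(\kappa,\eta)+|x-y|^2$, the inequality follows. Equality forces $\xi\sim\kappa_y$ and $Z\in\partial u(\xi)$ almost surely. As $\kappa_y$ has a density, $Z=\nabla u(\xi)$. ∎

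Call $x$ *regular* if, with $y=Y(x)$, the measure $\kappa_y$ lies in $\mathcal P_2$ and has mean $y+\theta(x-y)$. By Lemma A.2, this mean condition is equivalent to $\bar\pi_x=M(x)$. If $Y(x)$ is interior to $\{h<\infty\}$, then $x=\nabla\Phi(y)$, so $x$ is regular.

If $u$ is optimal for $(\rho,\mu)$, then $\rho$-almost every $x$ is regular. Indeed, Theorem 3.1 forces equality in Lemma A.3 at $(x,\pi_x)$ for almost every $x$. Such an $x$ minimizes $x'\mapsto\mathsf C(x',\pi_x)+v(x')$. Differentiating and using (1) gives $\bar\pi_x=M(x)$.

**Lemma A.4.** *Let $\kappa\in\mathcal P_2$ satisfy $H(\kappa|\gamma_0)<\infty$ and $\eta=(\nabla u)_\#\kappa\in\mathcal P_2$. Then*

$$\mathsf C(x,\eta)-\int\psi\,d\eta\le\mathcal E(x,\kappa):=H(\kappa|\gamma_{\bar\kappa})-\int\varphi\,d\kappa-\tfrac\theta2|\bar\eta-\bar\kappa|^2+\tfrac12|\bar\eta-x|^2.\tag{3}$$

*If $x$ is regular, then*

$$\mathcal E(x,\kappa)\le-v(x)+H(\kappa|\kappa_{Y(x)})+\tfrac12|\bar\eta-M(x)|^2.\tag{4}$$

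*In particular, $\mathsf C(x,\pi_x)=\int\psi\,d\pi_x-v(x)$ at every regular point.*

*Proof.* In (1), use the translate of $\kappa$ with mean $\bar\eta$, coupled to $\eta$ through $\nabla u$. Since $\psi(\nabla u(z))=\varphi(z)+\frac\theta2|\nabla u(z)-z|^2$, this gives (3).

For $y=Y(x)$, the first two terms of $\mathcal E$ equal $H(\kappa|\kappa_y)-\log h(y)-\frac12|\bar\kappa-y|^2$. Put $p=\theta(x-y)$, and write $\bar\kappa=y+p+a$ and $\bar\eta=x+p+b$. The terms linear in $a$ and $b$ cancel, leaving

$$\mathcal E(x,\kappa)=-v(x)+H(\kappa|\kappa_y)-\tfrac12|a|^2-\tfrac\theta2|b-a|^2+\tfrac12|b|^2.$$

This proves (4). For the last claim, take $\kappa=\kappa_y$ and use Lemma A.3. ∎

**Lemma A.5.** *The kernels of quadratic potentials are exactly $\pi_x=\mathcal N(Ax+b,\Omega(A))$, with $0\preceq A\prec(1+\theta)I$ symmetric and $b\in\mathbb R^d$. For these potentials, $M(x)=Ax+b$.*

*Proof.* The function $u(z)=\frac12z\cdot Bz+b'\cdot z$ is a potential exactly when $0\preceq B\prec\frac{1+\theta}\theta I$. With $\Sigma=((1+\theta)I-\theta B)^{-1}$, we have

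$$\kappa_y=\mathcal N(\Sigma(y+\theta b'),\Sigma),\qquad\theta\nabla\Phi(y)=(\theta-1)y+\Sigma(y+\theta b').$$

Every point is regular. Solving $x=\nabla\Phi(y)$ gives $\pi_x=\mathcal N(Ax+b,B^2\Sigma)$, where

$$A=B(\theta I-(\theta-1)B)^{-1},\qquad b=(I+(\theta-1)A)b'.$$

The map $B\mapsto A$ is a bijection between the two stated ranges, with inverse $B=\theta A(I+(\theta-1)A)^{-1}$. Substituting gives $B^2\Sigma=\Omega(A)$. ∎

## B MATHEMATICAL PROOFS FOR THE MAIN RESULTS

### B.1 Proof for Theorem 4.1

**Lemma B.1.** *Let $u_1,\dots,u_N$ be balanced potentials for which every point is regular. Let $\rho\in\mathcal P_2$, and suppose that $\mu_i=\int\pi^i_x\,\rho(dx)\in\mathcal P_2$ for all $i$. Then $\rho$ is a decoder barycenter. Every decoder barycenter $\rho'$ satisfies $\int\pi^i_x\,\rho'(dx)=\mu_i$ for all $i$.*

*Proof.* Each $\psi_i$ has a quadratic upper bound, and $\int\psi_i\,d\pi^i_x\ge v_i(x)$ by Lemma A.4. Since $v_i$ has at most quadratic growth, $\psi_i\in L^1(\mu_i)$. For any $\rho'\in\mathcal P_2$, Lemma A.3 gives

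$$\mathcal B_{\rm dec}(\rho')\ge\sum_i\lambda_i\int\psi_i\,d\mu_i-\int\sum_i\lambda_iv_i\,d\rho'.$$

By balance, the right side does not depend on $\rho'$. By Lemma A.4, equality holds at $\rho$. For another minimizer $\rho'$, equality holds in Lemma A.3 almost everywhere along each optimal kernel, so that kernel is $\pi^i$. ∎

For calibrated observations, Lemma A.5 provides balanced quadratic potentials, and Lemma B.1 shows that $\rho$ is a decoder barycenter. Gaussian convolution is injective on probability measures. Hence any other barycenter has the same image as $\rho$ under each map $x\mapsto A_ix+b_i$. If one of these maps is invertible, the two measures coincide. ∎

### B.2 Proof for Theorem 4.2

Let $u_i$ be optimal for $(\rho,\mu_i)$, and put $f=\sum_i\lambda_iM_i-\mathrm{id}$.

**Part 1: stationarity.** The map $f$ is Lipschitz, so $\mathrm{id}+\delta f$ is injective for small $\delta>0$. Move each source point $x$ to $x+\delta f(x)$ and keep its kernels $\pi^i_x$. By (1) and almost-everywhere regularity,

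$$\mathcal B_{\rm dec}\big((\mathrm{id}+\delta f)_\#\rho\big)\le\mathcal B_{\rm dec}(\rho)-\big(\delta-\tfrac12\delta^2\big)\int|f|^2d\rho.$$

Minimality and continuity give

$$\sum_i\lambda_iM_i(x)=x\qquad(x\in\operatorname{supp}\rho).\tag{5}$$

**Part 2: compactly supported inputs.** Each $\kappa_y$ has a positive density, so $\nabla u_i\in\operatorname{supp}\mu_i$ Lebesgue-almost everywhere. Thus $u_i$ is Lipschitz and $h_i$ is finite everywhere. It follows that $f$ is real-analytic and that $M_i(x)=\bar\pi^i_x$ is bounded. The zero set of $f$ is therefore compact, and (5) proves the first assertion.

**Part 3: adding a source point.** Now let the inputs be arbitrary. Fix a bounded Borel set $Q$ with $\rho(Q)>0$ whose points are regular for every $u_j$. Let $x',z_1,\dots,z_N\in\mathbb R^d$, and let $\nu_j$ be uniform on the unit ball centered at $z_j$.

Both $Y_j$ and $v_j$ are bounded on $Q$, hence so is $\log h_j\circ Y_j$. The densities of $\kappa^j_{Y_j(x)}$ are thus bounded below on $\operatorname{supp}\nu_j$, uniformly in $x\in Q$. For small $\delta>0$,

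$$\kappa^{j,\delta}_x=\frac{\kappa^j_{Y_j(x)}-\delta\nu_j}{1-\delta}$$

is a probability measure whose density with respect to $\kappa^j_{Y_j(x)}$ is uniformly $1+O(\delta)$. Its relative entropy is therefore $O(\delta^2)$. The mean of its image under $\nabla u_j$ is $M_j(x)+O(\delta)$. By (4),

$$\mathcal E_j(x,\kappa^{j,\delta}_x)\le-v_j(x)+O(\delta^2)\quad\text{uniformly on }Q.$$

Form $\rho_\delta$ by moving a fraction $\delta$ of $\rho|_Q$ to $x'$. Give the moved mass the kernel $(\nabla u_j)_\#\nu_j$, and give the mass remaining at $x\in Q$ the kernel $(\nabla u_j)_\#\kappa^{j,\delta}_x$. The terminal laws are still $\mu_j$. If $x'$ was already an atom, merging the two kernels there does not increase the cost, by convexity.

Put $V=\sum_j\lambda_jv_j$. By (3),

$$0\le\mathcal B_{\rm dec}(\rho_\delta)-\mathcal B_{\rm dec}(\rho)\le\delta\int_QV\,d\rho+\delta\rho(Q)\sum_j\lambda_j\mathcal E_j(x',\nu_j)+O(\delta^2).$$

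Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain

$$\sum_j\lambda_j\mathcal E_j(x',\nu_j)\ge-\sup_QV\quad\text{for all }x',z_1,\dots,z_N.\tag{6}$$

**Part 4: growth of the potentials.** Fix $i$ and $z\in\mathbb R^d$. In (6), take $z_i=z$ and $z_j=0$ for $j\ne i$. Take $x'=\lambda_i\zeta$, where $\zeta=\int\nabla u_i\,d\nu_i$. Jensen's inequality for $u_i$ gives $\int\varphi_i\,d\nu_i\ge\varphi_i(z)-\theta/2$. Thus, with $C$ independent of $z$,

$$\mathcal E_i\le C-\varphi_i(z)-\tfrac\theta2|\zeta-z|^2+\tfrac12(1-\lambda_i)^2|\zeta|^2,\qquad\mathcal E_j\le\tfrac12\lambda_i^2|\zeta|^2+C(1+|\zeta|)\quad(j\ne i).$$

Substituting in (6) and dividing by $\lambda_i$ yields

$$\varphi_i(z)\le C(1+|\zeta|)+\tfrac12(1-\lambda_i)|\zeta|^2-\tfrac\theta2|\zeta-z|^2.$$

If $\lambda_i(1+\theta)>1$, we can choose $k$ with $1-\lambda_i<k<\theta/(1+\theta)$. Absorbing the linear term and maximizing over $\zeta$ gives

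$$\varphi_i(z)\le C+\frac{k\theta}{\theta-k}\,\frac{|z|^2}2,\qquad\text{where }\frac{k\theta}{\theta-k}<1.$$

Hence $h_i$ is finite everywhere. When this holds for all $i$, the map $f$ is real-analytic. If $f\equiv0$, the potentials are balanced. Otherwise (5) places $\operatorname{supp}\rho$ in the zero set of $|f|^2$. ∎

### B.3 Proof for Theorem 5.1

The Laplace transforms $L_i=e^{K_i}$ are entire and satisfy

$$|L_i(z)|\le L_i(\operatorname{Re}z)\le e^{C(1+|z|^2)}.$$

By the Borel–Carathéodory inequality, $K_i$ is quadratic if $L_i$ has no zeros. Each $K_i^*$ is finite everywhere, so $\nabla K_i$ is a diffeomorphism of $\mathbb R^d$. Its inverse $y_i=\nabla K_i^*$ satisfies

$$\sum_i\lambda_iy_i(x)=x,\qquad Dy_i\succeq C_0^{-1}I.\tag{7}$$

#### B.3.1 The case $d=1$

The function $g_i=L_i'/L_i$ is meromorphic, with a simple pole at each zero of $L_i$. Let $J$ be the set of indices for which $L_i$ has infinitely many zeros. For $i\notin J$, let $n_i$ be the number of zeros with multiplicity. Hadamard's factorization gives

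$$g_i(z)=z/a_i+c_i+n_i/z+O(|z|^{-2})\qquad(|z|\to\infty).\tag{8}$$

Here $0<a_i<\infty$, because $g_i$ is an increasing bijection of $\mathbb R$. Inverting,

$$y_i(x)=a_i(x-c_i)-n_i/x+O(x^{-2})\qquad(x\to+\infty).\tag{9}$$

If $J$ is empty, comparing the coefficients of $1/x$ in (7) gives $\sum_i\lambda_in_i=0$, and we are done. Suppose then that $J\ne\emptyset$. By (7) and (9),

$$a:=\sum_{i\notin J}\lambda_ia_i<1.$$

For $z\in\mathbb C^N$, put $\ell(z)=\sum_i\lambda_iz_i$. Consider the set on which $g_i(z_i)$ is finite and equal to $\ell(z)$ for all $i$. Writing each $g_i$ as a quotient of entire functions without common zeros shows that this is a closed analytic subset of $\mathbb C^N$. The fibers of $\ell$ on it are discrete, and it contains the real curve $(y_1(x),\dots,y_N(x))$. It therefore has a one-dimensional irreducible component $S$, and $\ell$ is nonconstant on every local branch of $S$.

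For $i\in J$, choose $2N$ distinct poles of $g_i$, and let $P_i$ be the monic polynomial with these roots. Treating neighborhoods of the roots and their complement separately, we find $c>0$ such that

$$|P_i(z)|\,(1+|g_i(z)|)\ge c\,(1+|z|)^{2N}$$

wherever $g_i$ is finite. Put $P(z)=\prod_{i\in J}P_i(z_i)$. On $S_R=S\cap\{|\ell|\le R\}$ we then have

$$|P(z)|\ge c\,(1+R)^{-N}\prod_{i\in J}(1+|z_i|)^{2N}>0.\tag{10}$$

Fix $z^0\in S$ and let $R>|\ell(z^0)|$. By (8), the remaining coordinates satisfy $|z_i|\le a_iR+C$ on $S_R$. Thus $|P|$ has a nonempty compact set of minimizers on $S_R$. Choose among them a point $z^R$ with $|\ell|$ largest.

We claim that $|\ell(z^R)|=R$. Otherwise, the minimum modulus principle makes $P$ constant on a local branch through $z^R$. Since $\ell$ is an open map on that branch, this contradicts the choice of $z^R$.

As $|P(z^R)|\le|P(z^0)|$, inequality (10) gives $|z_i^R|\le C\sqrt R$ for $i\in J$ and large $R$. Hence

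$$R=|\ell(z^R)|\le aR+C\sqrt R.$$

This is impossible for large $R$, so $J$ is empty. ∎

#### B.3.2 The case $N=2$

On $\mathbb C^d$, the dot product is the bilinear one, and $z^2=z\cdot z$. Define

$$\chi(y)=\big(\nabla K_1(y)-\lambda_1y\big)/\lambda_2.$$

By (7), we have $\chi\circ y_1=y_2$ and $\lambda_2Dy_2\preceq(1-\lambda_1/C_0)I$. Thus, for some $c_0>0$,

$$\nabla K_2(\chi(y))=\lambda_1y+\lambda_2\chi(y),\qquad D^2K_2\succeq(\lambda_2+c_0)I\qquad\text{on }\mathbb R^d.\tag{11}$$

It suffices to show that $L_1$ has no zeros, since then $y_1$, and hence $y_2$, is affine. Suppose that it has one.

**Part 1: a closest zero.** Choose zeros $s_n+\mathrm it_n$ of $L_1$ such that $t_n\to t_*$ and $|t_*|=\inf\{|\operatorname{Im}z|:L_1(z)=0\}$. With $x_n=\nabla K_1(s_n)$, form the tilted transforms

$$z\mapsto\frac{L_1(s_n+z)}{L_1(s_n)}e^{-x_n\cdot z},\qquad z\mapsto\frac{L_2(\chi(s_n)+z)}{L_2(\chi(s_n))}e^{-x_n\cdot z}.$$

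Each pair satisfies (11), with $\chi$ replaced by $\chi(s_n+\cdot)-\chi(s_n)$. These functions equal $1$ at the origin, are at least $1$ on $\mathbb R^d$, and are bounded by $e^{C_0|z|^2/2}$. By Montel's theorem, a subsequence converges locally uniformly.

Rename the limits $L_1,L_2$, and define $K_1,K_2,\chi$ from them. The limits retain (11), the bounds $0\preceq D^2K_i\preceq C_0I$, and the inequality $|L_i(z)|\le L_i(\operatorname{Re}z)$. Moreover $L_1(\mathrm it_*)=0$, so $t_*\ne0$. By Hurwitz's theorem, $L_1$ has no zeros in $\{|\operatorname{Im}z|<|t_*|\}$. Rotate the real coordinates so that $t_*=|t_*|e_1$.

Let $P$ be the lowest nonzero homogeneous term of $L_1$ at $\mathrm it_*$, of degree $k\ge1$. Then $r^{-k}L_1(\mathrm it_*+r\zeta)\to P(\zeta)$ as $r\downarrow0$. On each compact subset of $\{\operatorname{Im}\zeta_1<0\}$, these functions are eventually zero-free. By Hurwitz's theorem, $P$ has no zeros in that half-space, and by homogeneity it has none in $\{\zeta_1\ne0\}$. Hence $P$ is a multiple of $\zeta_1^k$.

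**Part 2: continuation to complex points.** By (11) and the definition of $\chi$, the function

$$\lambda_1K_1(y)+\lambda_2K_2(\chi(y))-\tfrac12(\lambda_1y+\lambda_2\chi(y))^2$$

has zero gradient on $\mathbb R^d$, so it is constant. The map $\chi$ is holomorphic on the connected set $U=\{L_1\ne0\}$. On the universal cover of $U$, this identity expresses $L_2\circ\chi$ as the exponential of a holomorphic function. In particular, $L_2\circ\chi$ has no zeros on $U$.

Put $F(w)=\log|L_2(w)|-\frac{\lambda_2}2\operatorname{Re}w^2$. Taking moduli gives, on $U$,

$$\lambda_2F(\chi(y))=\mathrm{const}-\lambda_1\log|L_1(y)|+\tfrac12\lambda_1^2\operatorname{Re}y^2+\lambda_1\lambda_2\operatorname{Re}\big(y\cdot\chi(y)\big).\tag{12}$$

The first identity in (11) also extends to $U$. It provides a holomorphic left inverse of $\chi$, so $\det D\chi\ne0$ on $U$.

**Part 3: a ball on which $L_2$ is small.** For small $r>0$, let $B_r$ be the complex ball with center $p_r=\mathrm it_*+re_1$ and radius $r^2$. Part 1 gives, uniformly on $B_r$,

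$$|L_1|\asymp r^k,\qquad\chi=w_r+O(1),\qquad\text{where }w_r=\frac k{\lambda_2r}\,e_1\in\mathbb R^d.$$

By (12), we have $F\le C/r$ on $\chi(B_r)$. On the other hand, (11) makes $F$ strongly convex on $\mathbb R^d$, so $F(w_r)\ge c/r^2$.

We next bound the size of $\chi(B_r)$ from below. Cauchy's estimates give $\|D\chi\|\le Cr^{-2}$ and $\|D^2\chi\|\le Cr^{-4}$ on the concentric ball of half the radius. The function $r\mapsto\det D\chi(p_r)$ is meromorphic near $0$ and is not identically zero. Hence $\|D\chi(p_r)^{-1}\|\le r^{-q}$ for some $q\ge0$ and all small $r$.

On a ball of radius $cr^{q+4}$ about $p_r$, it follows that $\|D\chi(p_r)^{-1}D\chi-I\|\le\frac12$. By the contraction principle, $\chi(B_r)$ contains the ball of radius $r^m$ about $\chi(p_r)$, where $m=2q+5$ and $r$ is small.

**Part 4: three circles.** Define

$$G_r(z)=\frac{L_2(w_r+z)}{L_2(w_r)}\,e^{-\nabla K_2(w_r)\cdot z}.$$

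Then $G_r(0)=1$ and $|G_r(z)|\le e^{C_0|z|^2/2}$. For bounded $z$,

$$\log|G_r(z)|=F(w_r+z)-F(w_r)+O(1/r).$$

Put $z_r=\chi(p_r)-w_r$, and choose $R\ge1$ with $|z_r|\le R$ for all small $r$. By Part 3, $\log|G_r|\le-c/r^2$ on the ball of radius $r^m$ about $z_r$. Apply the three-circles theorem on a complex line through $z_r$ and $0$, with center $z_r$ and radii $r^m$, $R$ and $2R$. It gives

$$0=\log|G_r(0)|\le C-\frac c{r^2}\cdot\frac{\log2}{\log(2R/r^m)}.$$

The right side tends to $-\infty$ as $r\downarrow0$, a contradiction. ∎

### B.4 Proof for Theorem 4.3

Sufficiency is Theorem 4.1. Conversely, let $\rho$ be a decoder barycenter that is not thin. By Theorem 4.2, its optimal potentials are balanced and all $h_i$ are finite. By (2) and Lemma A.1,

$$\lambda_iDY_i\succeq\Big(1-(1-\lambda_i)\frac{1+\theta}\theta\Big)I=\frac{\lambda_i(1+\theta)-1}\theta\,I\succ0.$$

Thus $D^2\Phi_i$ is bounded. Since some weight is at most $\frac12$, we also have $\theta>1$. Now

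$$\theta\Phi_i(y)-\theta\Phi_i(0)=\tfrac{\theta-1}2|y|^2+\log\int e^{y\cdot z}\,\kappa^i_0(dz)$$

is the cumulant generating function of $\kappa_0^i*\mathcal N(0,(\theta-1)I)$. The functions $K_i(y)=\theta\Phi_i(y/\sqrt\theta)-\theta\Phi_i(0)$ have $\nabla K_i^*(x)=\sqrt\theta\,Y_i(x/\sqrt\theta)$, so they satisfy the hypotheses of Theorem 5.1.

Each $\Phi_i$ is therefore quadratic. Then $\kappa_0^i$ is Gaussian, and its density shows that $u_i$ is quadratic. Lemma A.5, the identity $\mu_i=\int\pi^i_x\,\rho(dx)$ and the condition $\sum_i\lambda_iM_i=\mathrm{id}$ show that the inputs are calibrated. ∎

### B.5 Proof for Theorem 6.1

We first take $d=1$. Put $q=\theta/(1+\theta)$ and $\lambda'=1-\lambda_1-\lambda_2$. There is $\delta\in(0,1/q]$ such that

$$\delta\lambda'<1,\qquad a_j:=\frac{\lambda_j}{1-\delta\lambda'}\ge q\quad(j=1,2).$$

If $\lambda'<q$, take $\delta=1/q$ and use $\lambda_j+\lambda'\ge q$, which is the hypothesis on the weights. If $\lambda'\ge q$, take $\delta$ slightly below $1/\lambda'$.

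For $i\ge3$, use the quadratic potential with $A=1+\theta-\theta\delta$ and $b=0$. It has $Y_i(x)=\delta x$.

For $j=1,2$, put $s_j=1-\theta(1-a_j)$, so that $s_j\ge1/(1+\theta)$. Define

$$m_1(z)=\int_0^\infty e^{-(z-t)^2/(2s_1)}t^{\theta a_2-1}dt,\qquad m_2(z)=\int_0^\infty e^{-(z+t)^2/(2s_2)}t^{\theta a_1-1}dt,$$

and set $\theta u_j(z)=\log m_j(z)+\frac{1+\theta}2z^2$. The function $\log m_j+z^2/(2s_j)$ is the logarithm of a Laplace transform, so it is convex. Since $1/s_j\le1+\theta$, the function $u_j$ is convex too.

Here $h_j(y)$ is proportional to $e^{-y^2/2}\int e^{yz}m_j(z)\,dz$. The Gaussian and gamma integrals show that $h_1$ is finite exactly on $(-\infty,0)$ and $h_2$ exactly on $(0,\infty)$, with

$$\Phi_1'(y)=a_1y-a_2/y\quad(y<0),\qquad\Phi_2'(y)=a_2y-a_1/y\quad(y>0).$$

Both derivatives are increasing bijections onto $\mathbb R$, so every point is regular. Since $\Phi_2'(-1/y)=\Phi_1'(y)$, we have $Y_2=-1/Y_1$ and $a_1Y_1(x)+a_2Y_2(x)=x$. Therefore

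$$\sum_i\lambda_iY_i(x)=(1-\delta\lambda')x+\delta\lambda'x=x,$$

and the potentials are balanced.

The measure $\kappa^1_y$ is the convolution of $\mathcal N(s_1y,s_1)$ with the gamma law of shape $\theta a_2$ and rate $|y|$. The measure $\kappa^2_y$ is analogous, with a reflected gamma law. Both $|Y_j(x)|$ and $1/|Y_j(x)|$ are $O(1+|x|)$. Thus $\kappa^j_{Y_j(x)}$ has second moment $O(1+x^2)$, and by Lemma A.2 so does $\pi^j_x$. For every $\rho\in\mathcal P_2$ the inputs lie in $\mathcal P_2$, and Lemma B.1 shows that $\rho$ is a decoder barycenter.

For large $z$ we have $m_1(z)\ge c/z$. By convexity,

$$u_1'(z)\ge\frac{u_1(z)-u_1(0)}z\ge\frac z2$$

for large $z$. The measure $\kappa_y^1$ has an infinite exponential moment of order $|y|$ on the right. Hence $\int e^{cz}\pi^1_x(dz)=\infty$ whenever $c\ge2|Y_1(x)|$. For large $c$, this holds on a set of positive $\rho$-measure, which proves the last assertion.

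In dimension $d$, use the potentials $z\mapsto\sum_{k=1}^du_i(z_k)$. The maps $Y_i$ act coordinatewise and the kernels are products, so the same conclusions hold. ∎

### B.6 Proof for Proposition 6.3

Let $X\sim\rho$. By (5), $X=\sum_i\lambda_iM_i(X)$ almost surely. Each $M_i(X)$ is a conditional expectation of a random vector with law $\mu_i$, so $\operatorname{sd}(M_i(X))\le\operatorname{sd}(\mu_i)$. Since $M_i$ is $(1+\theta)$-Lipschitz, we also have $\operatorname{sd}(M_i(X))\le(1+\theta)\operatorname{sd}(\rho)$. Minkowski's inequality gives

$$\operatorname{sd}(\rho)\le w(1+\theta)\operatorname{sd}(\rho)+\sum_{i\notin J}\lambda_i\operatorname{sd}(\mu_i),$$

which is the first claim. For the second, apply Theorem 4.1 with all $b_i=0$, with $A_i=I/w$ for $i\in J$, and with $A_i=0$ otherwise. ∎
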